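# When reparameterization beats the score function: variance comparison for log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference usually relies on one of two unbiased gradient estimators, the reparameterization estimator or the score-function estimator. A long-standing rule of thumb says that the first has the smaller variance. The rule is false in general, and its main justification in variational inference assumes a quadratic log-density. We determine how far it extends to log-concave targets, with no smoothness assumption and an arbitrary baseline. For mean-field Gaussians, the rule holds for the total variance of the mean and scale gradients in every dimension. For general Gaussians, it holds for the mean gradient once the effective dimension is at least 8, and for the full scale matrix once it is at least 9. It fails for the mean gradient in dimensions 1 and 2. We trace this failure to the score control variate studied by Luu et al. (2025), which a baseline supplies to only one of the two estimators. Under bounded kurtosis, reparameterization wins by a factor of order at least $\sqrt d$, and this order is optimal.

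## 1 Introduction

Variational inference (VI) replaces a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ by its closest member in a tractable family. For the Gaussian family, the task is to minimize
$$\mathcal F(\mu)=\mathbb E_\mu V+\mathbb E_\mu\log\mu,\qquad \mu=\mathcal N(m,\Sigma).$$
The entropy term is explicit, but the gradient of $\mathbb E_\mu V$ must be estimated. The *score-function* estimator (Williams, 1992; Ranganath et al., 2014) multiplies $V(X)-b$ by the parameter gradient of $\log\mu(X)$, where the *baseline* $b$ is tuned to reduce variance. The *reparameterization* estimator (Kingma & Welling, 2014; Rezende et al., 2014) differentiates $V$ through the sample. In simulation, the same pair is known as the likelihood-ratio method and infinitesimal perturbation analysis (L'Ecuyer, 1990).

Both communities expect reparameterization to be the more accurate. Yet oscillating objectives reverse the ranking (Gal, 2016; Mohamed et al., 2020), so the open question is which natural class of targets guarantees it. Xu et al. (2019) proved the ranking for mean-field $\mu$ and quadratic $V$. To our knowledge, it has remained unresolved for log-concave targets, the class on which most convergence theory for VI is built.

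Our starting point is an argument of Luu et al. (2025). They subtract a multiple of the Gaussian score from $\nabla V(X)$. Stein's lemma expresses the change in variance through $\operatorname{Tr}\mathbb E\nabla^2V$, and convexity fixes the sign of that term. We show that a baseline is this same control variate, and we extend their argument to nonlinear Stein control variates.

**Contributions.** For convex $V$ and arbitrary baselines, we prove the following.

- **Thm. 1.** For mean-field Gaussians in every dimension, reparameterization has no larger variance for each scale parameter, and no larger total variance for each pair of mean and scale parameters.
- **Thm. 2.** For general Gaussians, the ranking holds for the mean in effective dimension at least 8, and for the scale matrix in effective dimension at least 9.
- **Thm. 3.** If both estimators receive the same coordinatewise score control variate, the ranking holds for every coordinate of the mean, with no restriction on dimension or covariance.
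- **Thm. 4.** Under bounded kurtosis, the guaranteed gain has exact order $\sqrt d$.

Sect. 5 shows that a dimension condition is necessary in Thm. 2. We do not determine the exact threshold for the mean, which lies in $(2,8]$.

## 2 Background

Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Potentials are finite and grow at most exponentially. Their gradients are understood almost everywhere.

### 2.1 Gradient estimators for Gaussian VI

Let $X=m+CZ$, where $Z\sim\mathcal N(0,I)$ and $C$ is an invertible matrix with $\Sigma=CC^\top$. Let $S=\Sigma^{-1}(X-m)$ be the negative score of $\mu$. The reparameterization estimators of the gradients of $\mathbb E_\mu V$ in $m$ and $C$ are
$$g_m=\nabla V(X),\qquad g_C=\nabla V(X)Z^\top .$$
The score-function estimators are
$$h_m=(V(X)-b)S,\qquad h_C=(V(X)-b)\,C^{-\top}(ZZ^\top-I).$$
The baseline may be any constant, including the optimal one, or any square-integrable random variable independent of $X$.

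In the mean-field family, $C=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. The estimators $g_{\sigma_i}$ and $h_{\sigma_i}$ are the diagonal entries of $g_C$ and $h_C$.

### 2.2 Measuring variance

For a nonzero matrix $P\succeq0$ and a random vector or matrix $G$, put
$$\operatorname{Var}_P(G)=\mathbb E\|P^{1/2}(G-\mathbb EG)\|_F^2,\qquad d_P=\frac{\operatorname{Tr}(P\Sigma^{-1})}{\lambda_{\max}(P\Sigma^{-1})}.$$
We call $d_P$ the *effective dimension*. Two choices of $P$ are of particular interest.

- With $P=I$ we obtain the usual total variance. The sum $\operatorname{Var}_I(g_m)+\operatorname{Var}_I(g_C)$ is also the mean squared $L^2(\mu)$ error of the map $x\mapsto g_m+g_CC^{-1}(x-m)$, which estimates the Bures–Wasserstein gradient (Lambert et al., 2022).
- With $P=\Sigma$ we obtain the affine-invariant norm relevant to natural gradients. Here $d_P=d$ for every covariance.

## 3 From score control variates to variance comparison

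Lemma 1 of Luu et al. (2025) states that
$$\operatorname{Var}_I(g_m-cS)=\operatorname{Var}_I(g_m)+c^2\operatorname{Tr}\Sigma^{-1}-2c\operatorname{Tr}\mathbb E_\mu\nabla^2V .$$
It compares two variances without computing either. We want to compare $g_m$ and $h_m$ in the same way.

Take $P=\Sigma$ and $f(z)=V(m+Cz)-b$. The two estimators have the same mean, so the desired ranking is the reverse Poincaré inequality
$$\mathbb E\|\nabla f(Z)\|^2\le\mathbb E\big[f(Z)^2\|Z\|^2\big].\tag{1}$$
For smooth $f$, Stein's lemma gives
$$\mathbb E\big[f^2\|Z\|^2\big]=d\,\mathbb Ef^2+2\,\mathbb E\|\nabla f\|^2+2\,\mathbb E[f\Delta f].$$
Convexity therefore proves (1) when $b\le\inf V$. A good baseline is larger than this. It can make $f$ negative exactly where the curvature is concentrated, and then the last term has the wrong sign.

We handle this with a larger family of control variates. For a locally Lipschitz vector field $F$ that grows polynomially together with its derivatives, Stein's lemma says
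$$\mathbb E\big[\operatorname{div}F(Z)-\langle Z,F(Z)\rangle\big]=0.\tag{2}$$
Constant fields recover the score. We use fields $F(z)=\Phi(z,f(z),\nabla f(z))$ with $\Phi$ monotone in its last argument $p$. The Hessian then enters (2) only through $\operatorname{Tr}(\partial_p\Phi\,\nabla^2f)$, which is nonnegative whatever the sign of $f$. One such field, parallel to $\nabla f$, bounds the gradient by its radial component. A second, parallel to $z$, bounds the radial component by the values of $f$.

## 4 Theory

We first identify the effect of a baseline. Let $H=\mathbb E[\nabla V(X)S^\top]$, which equals $\mathbb E_\mu\nabla^2V$ for smooth $V$. Let $\bar h_m$ denote $h_m$ with baseline $\mathbb E_\mu V$.

**Lemma 1.** *Let $b$ be constant and $c=b-\mathbb E_\mu V$. Then*
$$\operatorname{Var}_P(h_m)-\operatorname{Var}_P(\bar h_m)=\operatorname{Var}_P(g_m-cS)-\operatorname{Var}_P(g_m)=c^2\operatorname{Tr}(P\Sigma^{-1})-2c\operatorname{Tr}(PH).$$

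Appendix A.1 contains the proof. For $P=I$, the optimal baseline is therefore $\mathbb E_\mu V+c^*$, where $c^*=\operatorname{Tr}H/\operatorname{Tr}\Sigma^{-1}$ is the optimal coefficient of Luu et al. (2025). The next two theorems grant this advantage to the score-function estimator alone.

**Theorem 1 (Mean-field Gaussians).** *Let $\mu$ be mean-field, and let $V$ be convex in each coordinate separately. Fix $i$. Let $h_{m_i}$ and $h_{\sigma_i}$ share a square-integrable baseline $b_i$, which may depend on the other coordinates $X_{-i}$. Then, for every $\lambda\in[0,2]$,*
$$\lambda\operatorname{Var}(g_{m_i})+\operatorname{Var}(g_{\sigma_i})\le\lambda\operatorname{Var}(h_{m_i})+\operatorname{Var}(h_{\sigma_i}).$$

The proof, in Appendices A.2 and A.3, reduces the claim to pairs of hinge functions.

**Remark 1.** The case $\lambda=0$ compares the marginal variances for $\sigma_i$, or equivalently for $\log\sigma_i$. The case $\lambda=1$ gives the Euclidean and Bures–Wasserstein norms, and $\lambda=2$ gives the Fisher–Rao norm. The statement is false for $\lambda=5/2$ (Sect. 5). Since $b_i$ may depend on $X_{-i}$, the theorem covers the Rao–Blackwellization that removes from $V$ all terms not involving $x_i$.

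**Theorem 2 (General Gaussians).** *Let $V$ be convex and let $\mu$ be any nondegenerate Gaussian. For every baseline,*
$$\operatorname{Var}_P(g_m)\le\operatorname{Var}_P(h_m)\quad\text{if }d_P\ge8,\qquad\qquad\operatorname{Var}_P(g_C)\le\operatorname{Var}_P(h_C)\quad\text{if }d_P\ge9 .$$

Appendices A.4 and A.5 prove (1) in dimension 8 by the construction of Sect. 3, and then average over blocks of coordinates.

In small effective dimension, the ranking for the mean can fail. The next theorem shows that the one-sided use of the score control variate is responsible.

**Theorem 3 (Equal control variates).** *Let $V$ be convex in each coordinate separately and let $\mu$ be any nondegenerate Gaussian. Given a square-integrable baseline $b_i=b_i(X_{-i})$, put $c_i=b_i-\mathbb E[V(X)\mid X_{-i}]$. Then*
$$\operatorname{Var}\big(\partial_iV(X)-c_iS_i\big)\le\operatorname{Var}\big((V(X)-b_i)S_i\big).$$

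See Appendix A.3 for the proof. For $d=1$, the estimator on the left is that of Luu et al. (2025). For $d>1$ its coefficient involves a conditional expectation, so the theorem compares two classes of estimators and does not supply an algorithm.

Finally, we quantify the gain. For nonconstant $V$, let $\kappa=\mathbb E(V-\mathbb EV)^4/(\operatorname{Var}V)^2$ be the kurtosis of $V(X)$.

**Theorem 4 (Size of the gain).** *Let $d\ge8$ and let $V$ be convex and nonconstant. For every nondegenerate Gaussian $\mu$ and every baseline,*
$$\operatorname{Var}_\Sigma(h_m)\ge\frac1{15}\sqrt{\frac d{\log(2\kappa)}}\;\operatorname{Var}_\Sigma(g_m).$$
*Conversely, there is a universal constant $K_0$ such that, for all large $d$ and $\mu=\mathcal N(0,I)$, some norm $V$ and some baseline satisfy*
$$\kappa\le K_0,\qquad\operatorname{Var}_\Sigma(h_m)\le K_0\sqrt d\,\operatorname{Var}_\Sigma(g_m).$$

Both parts are proved in Appendix A.6.

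## 5 Examples

The following exact calculations mark the limits of the theorems. Unless stated otherwise, $\mu=\mathcal N(0,I)$ and $P=I$. Strict inequalities persist after slight mollification and the addition of a small multiple of $\|x\|^2$. The counterexamples therefore also exist among smooth, strongly log-concave targets.

**Gaussian targets.** For $V=\|x\|^2/2$ we have $\operatorname{Var}(g_m)=d$ and $\min_b\operatorname{Var}(h_m)=d(d+2)/2$. The gain is of order $d$. Thm. 4 shows that this order does not extend to all log-concave targets.

**Laplace-type targets.** For $V=\|x\|$ we have $\operatorname{Var}(g_m)=1$, while
$$\min_b\operatorname{Var}(h_m)=\mathbb E\|Z\|^4-\frac{(\mathbb E\|Z\|^3)^2}{d}=\begin{cases}3-8/\pi\approx0.45,&d=1,\\8-9\pi/4\approx0.93,&d=2,\\15-128/(3\pi)\approx1.42,&d=3.\end{cases}$$
The score-function estimator wins in dimensions 1 and 2.

For $d=1$ and $b=2\sqrt{2/\pi}$, the right side of Thm. 1 minus the left side is
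$$\lambda(2-8/\pi)+9-24/\pi.\tag{3}$$
This is negative for $\lambda\ge5/2$.

**Anisotropic Gaussians.** Let $V=|x_1|/\sigma$ and $C=\operatorname{diag}(\sigma,1,\dots,1)$, with the same baseline. As $\sigma\to0$, the first row of each estimator dominates. The rescaled difference $\sigma^2(\operatorname{Var}h_m-\operatorname{Var}g_m)$ tends to $2-8/\pi<0$. For the scale matrix, the corresponding limit is (3) with $\lambda=d-1$. Hence both conclusions of Thm. 2 can fail in every dimension $d\ge4$ when $d_P$ is close to 1.

**Rare events.** For $V=(x_1-t)_+$ and $b=0$, the second moments of $g_m$ and $h_m$ are $\mathbb P(Z_1>t)$ and $2\mathbb P(Z_1>t)+d\,\mathbb EV^2$. The variance ratio tends to 2 as $t\to\infty$. Without a tail condition, no gain growing with $d$ can be guaranteed.

## 6 Discussion

The closest earlier result is Proposition 1 of Xu et al. (2019), which compares the marginal variances for $m_i$ and $\log\sigma_i$ when $\mu$ is mean-field and $V$ is quadratic. Thm. 1 extends their scale inequality to every log-concave target, and Sect. 5 shows that their mean inequality does not extend. Their comparison of total variances in the parameters $(m,\log\sigma)$ extends whenever $d_I\ge8$, by Thms. 1 and 2.

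Gal (2016), Cui et al. (2020) and Cui et al. (2022) give sufficient conditions for the ranking, and He et al. (2026) give a conditional comparison for mixture policies. Parmas & Sugiyama (2021) relate the two estimators through the divergence theorem and stress that integration by parts alone does not order their variances. In our setting, convexity supplies the missing sign.

Several ingredients have classical precedents. The case $b\le\inf V$ in Sect. 3 is a Gaussian Caccioppoli inequality. Combining normal and radial directions is in the spirit of the Gaussian perimeter bounds of Ball (1993) and Nazarov (2003), and the norm in Thm. 4 is a version of Nazarov's random polytope. A trace-to-largest-eigenvalue condition also appears in shrinkage estimation (Bock, 1975).

Like Xu et al. (2019), we treat the entropy exactly. Estimators that sample $V+\log\mu$ are outside our results, because that function need not be convex. Antithetic estimators are not covered either. Whether (1) holds for $3\le d\le7$ remains open.

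## 7 Conclusion

For log-concave targets, reparameterization has no larger total variance than the score-function method for every mean-field Gaussian, and for every Gaussian of effective dimension at least 9. Exceptions exist in small effective dimension. For the mean gradient, they disappear when both estimators use the same coordinatewise score control variate. Under bounded kurtosis, the worst-case advantage grows as $\sqrt d$.

## References

- K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 1993.
- Z. W. Birnbaum. An inequality for Mill's ratio. *Annals of Mathematical Statistics*, 1942.
- M. E. Bock. Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 1975.
- Z. Cui, M. C. Fu, J.-Q. Hu, Y. Liu, Y. Peng, L. Zhu. On the variance of single-run unbiased stochastic derivative estimators. *INFORMS Journal on Computing*, 2020.
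- Z. Cui, Y. Liu, R. Wang. Variance comparison between infinitesimal perturbation analysis and likelihood ratio estimators to stochastic gradient. *Operations Research Letters*, 2022.
- Y. Gal. *Uncertainty in Deep Learning*. PhD thesis, University of Cambridge, 2016.
- J. He, S. Neumann, J. Mei, A. White, M. White. Revisiting mixture policies in entropy-regularized actor-critic. arXiv:2605.09157, 2026.
- D. P. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
- P. L'Ecuyer. A unified view of the IPA, SF, and LR gradient estimation techniques. *Management Science*, 1990.
- H. P. H. Luu, H. Yu, B. Williams, M. Hartmann, A. Klami. Stochastic variance-reduced Gaussian variational inference on the Bures–Wasserstein manifold. *ICLR*, 2025.
- S. Mohamed, M. Rosca, M. Figurnov, A. Mnih. Monte Carlo gradient estimation in machine learning. *JMLR*, 2020.
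- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- P. Parmas, M. Sugiyama. A unified view of likelihood ratio and reparameterization gradients. *AISTATS*, 2021.
- R. Ranganath, S. Gerrish, D. Blei. Black box variational inference. *AISTATS*, 2014.
- D. J. Rezende, S. Mohamed, D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.
- R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- M. Xu, M. Quiroz, R. Kohn, S. A. Sisson. Variance reduction properties of the reparameterization trick. *AISTATS*, 2019.

## A Theory

We use two reductions throughout. First, the estimators being compared have equal means, also conditionally on the baseline. It suffices to compare second moments for a fixed baseline.

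Second, a finite convex function $f$ is the increasing limit of maxima of finitely many affine functions, and the gradients converge almost everywhere. Each inequality below bounds a weighted integral of $\|\nabla f\|^2$ by integrals of the values of $f$. Fatou's lemma on the left and dominated convergence on the right let us assume that $f$ is such a finite maximum. After mollification, we may instead assume that $f$ is smooth with bounded first and second derivatives.

### A.1 Proof of Lemma 1

We have $h_m=\bar h_m-cS$, $\mathbb ES=0$ and $\mathbb E[SS^\top]=\Sigma^{-1}$. Stein's lemma applied to the functions $VS_j$ gives $\mathbb E[VSS^\top]=H+(\mathbb EV)\Sigma^{-1}$. Hence $\mathbb E[\bar h_mS^\top]=H=\mathbb E[g_mS^\top]$. Expanding the two variances proves the claim. ∎

### A.2 Inequalities on the line

**Lemma 2.** *Let $f:\mathbb R\to\mathbb R$ be convex and $\xi\sim\mathcal N(0,1)$. For $0\le\lambda\le2$,*
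$$\mathbb E\big[f'(\xi)^2(\lambda+\xi^2)\big]\le\mathbb E\big[f(\xi)^2\big(\lambda\xi^2+(\xi^2-1)^2\big)\big].\tag{4}$$
*Moreover,*
$$\mathbb Ef'(\xi)^2\le\mathbb E\big[(f(\xi)-\mathbb Ef)^2\xi^2\big].\tag{5}$$

*Proof.* Inequality (4) is affine in $\lambda$, so we need only $\lambda=0$ and $\lambda=2$. Let $\phi$ be the standard normal density, and let
$$R(t)=\frac{\mathbb P(\xi>t)}{\phi(t)}=\int_0^\infty e^{-ty-y^2/2}\,dy$$
be the Mills ratio. Then $R'=tR-1$, and all even derivatives of $R$ are positive. Birnbaum (1942) proved $R(t)\ge(\sqrt{t^2+4}-t)/2$ for $t\ge0$. This implies
$$R^2+tR\ge1\ \text{ and }\ (1+t)R\ge1\quad(t\ge0),\qquad tR\ge\tfrac35\quad(t\ge1).\tag{6}$$

**Step 1: reduction to hinges.** Consider the three quadratic forms $Q(f)=\mathbb E[wf^2-vf'^2]$ in the table, with their associated bilinear forms. Put $q_0=Q(1)$ and $q_1=Q(z)$. By symmetry, $Q(1,z)=0$.

| Case | $w(z)$ | $v(z)$ | $q_0$ | $q_1$ | $\alpha(t)$ | $\beta(t)$ | $j$ |
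|---|---|---|---|---|---|---|---|
| I | $(z^2-1)^2$ | $z^2$ | 2 | 9 | $t^2+5$ | $t^3+4t$ | 1 |
| II | $z^4+1$ | $z^2+2$ | 4 | 13 | $t^2+9$ | $t^3+6t$ | 3 |
| III | $z^2$ | $1$ | 1 | 2 | $2$ | $t$ | 1 |

Let $e_t(z)=(z-t)_+$. Then $\mathbb Ee_t=\phi(1-tR)$ and $\mathbb E[e_t\xi]=\phi R$. For the Hermite polynomials with $n\ge2$, $\mathbb E[e_t\mathrm{He}_n]=\phi(t)\mathrm{He}_{n-2}(t)$. These formulas give
$$A(t):=Q(e_t,1)=\phi\,(\alpha-q_0tR),\qquad B(t):=Q(e_t,z)=\phi\,(\beta+q_1R).$$
We have $A''=w\phi$. In the three cases, $-B'/\phi$ equals $t^4+t^2+5$, $t^4+3t^2+7$ and $t^2+1$, respectively. Since $A$, $A'$ and $B$ vanish at $+\infty$, it follows that $A,B>0$ and $A',B'<0$.

The form
$$Q^\perp(f)=Q(f)-Q(f,1)^2/q_0-Q(f,z)^2/q_1$$
is at most $Q(f)$ and is unchanged by adding an affine function to $f$. Suppose $s+t\ge0$. Modulo affine functions, $e_{-s}(z)$ equals $e_s(-z)$, whose support meets that of $e_t$ in at most one point. Therefore
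$$K(s,t):=\frac{Q^\perp(e_{-s},e_t)}{\phi(s)\phi(t)}=\frac{B(s)B(t)/q_1-A(s)A(t)/q_0}{\phi(s)\phi(t)}.$$

A piecewise affine convex function is an affine function plus a nonnegative combination of hinges. Thus (4) follows if $K\ge0$ on $\{s+t\ge0\}$ in cases I and II. In case III,
$$Q(f-\mathbb Ef)\ge Q^\perp(f)+\big(\mathbb E[f(\xi)(\xi^2-1)]\big)^2,\qquad\mathbb E[e_t(\xi)(\xi^2-1)]=\phi(t).$$
So (5) follows if $K+1\ge0$ on the same half-plane.

**Step 2: the boundary $s=-t$.** Put $\tau_k=1/(2k+1)!!$ and
$$T(t)=\tfrac12\big(R(-t)-R(t)\big)=\sum_{k\ge0}\tau_kt^{2k+1},\qquad\Pi(t)=R(t)R(-t)=\sum_{k\ge0}p_kt^{2k}.$$
Since $t\alpha-\beta=jt$, multiplying out gives
$$K(-t,t)=\big[(q_1+q_0t^2)\Pi-2jtT\big]-\alpha^2/q_0-\beta^2/q_1.\tag{7}$$

We have $p_0=\pi/2$. The equation $\Pi'=2t\Pi-2T$ gives $(k+1)p_{k+1}=p_k-\tau_k$. Euler's series $\sum_ii!\,\tau_i=\pi/2$ then yields $k!\,p_k=\sum_{i\ge k}i!\,\tau_i$. Consecutive terms of this series have the increasing ratios $(i+1)/(2i+3)$, so
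$$p_k\ge\frac{2k+3}{k+2}\tau_k\ge\frac32\tau_k,\qquad p_{k+1}\ge\frac{\tau_k}{k+2}.$$
Hence the coefficient $q_1p_{k+1}+q_0p_k-2j\tau_k$ of $t^{2k+2}$ in the bracket of (7) is nonnegative in all three cases.

We discard the terms beyond the degree of $\beta^2$, and use $p_1=\frac\pi2-1$, $p_2=\frac\pi4-\frac23$ and $p_3=\frac\pi{12}-\frac{11}{45}$. This gives
$$\begin{aligned}\text{I:}\quad&K(-t,t)\ge1.63-0.50t^2+0.15t^4+0.14t^6>0,\\\text{II:}\quad&K(-t,t)\ge0.17+0.43t^2+0.65t^4+0.22t^6>0,\\\text{III:}\quad&K(-t,t)+1\ge(\pi-3)\big(1+\tfrac32t^2\big)>0.\end{aligned}$$

**Step 3: the half-plane in cases I and II.** It suffices to show that $\varrho=B/A$ is nondecreasing. Indeed, Step 2 then gives $\varrho(s)\varrho(t)\ge\varrho(s)\varrho(-s)\ge q_1/q_0$ for $t\ge-s$. Put $\chi=B'/A'$, and note that $\varrho'\ge0$ is equivalent to $\varrho\ge\chi$.

In case II, $B''/A''=t-t^3/(t^4+1)$. This function is increasing, because $(t^4+1)^2\ge\frac{16\sqrt3}9t^2\ge3t^2$. Now $\chi(t)$ is its average over $(t,\infty)$ with weight $A''$, and $\varrho(t)$ is the average of $\chi$ over $(t,\infty)$ with weight $-A'$. Both are therefore increasing.

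In case I, $\chi=(t^4+t^2+5)/(t^3+t+2R)$. We treat three ranges.

*Range $t\ge1$.* By (6),
$$\frac{B'A-BA'}{\phi^2}=18R^2+(2t^4+13t^2+27)tR-t^4-6t^2-25\ge\frac{t^4+9t^2-8}5>0.$$

*Range $0\le t\le1$.* Since $R^{(6)}>0$, Taylor's theorem gives
$$R\ge\sqrt{\pi/2}\,\big(1+\tfrac{t^2}2+\tfrac{t^4}8\big)-t-\tfrac{t^3}3-\tfrac{t^5}{15}.$$
With $\nu(t)=0.75t-0.3t^2-0.3t^3$, it follows that
$$\tfrac94(t^3+t+2R)-(t^4+t^2+5)\ge0.63-2.25t+(1.8+\nu(t))t^2 .$$
The function $\nu$ is concave and nonnegative on $[0,1]$, and $\nu\ge0.21$ on $[0.4,0.9]$. The quadratic $0.63-2.25t+1.8t^2$ is positive outside $[0.4,0.9]$, while $0.63-2.25t+2.01t^2$ has no real root. Thus $\chi\le9/4$ on $[0,1]$, so $B-\frac94A$ is nondecreasing there. Its value at 0 is $9\phi(0)(\sqrt{\pi/2}-\frac54)>0$. Hence $\varrho\ge9/4\ge\chi$.

*Range $t\le0$.* Here $B''=t(t^4-3t^2+3)\phi\le0$, so $(B'A-BA')'=B''A-BA''\le0$. The function $B'A-BA'$ is nonnegative at 0 by the preceding range, and hence on $(-\infty,0]$.

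**Step 4: the half-plane in case III.** Differentiation gives
$$\partial_tK(s,t)=\big(\tfrac s2+R(s)\big)\big(2tR(t)-1\big)+\big(2-sR(s)\big)R''(t).$$
The two factors depending on $s$ are positive by Step 1. By (6), $\partial_tK\ge0$ whenever $t\ge1$.

Next, $(1+s)R(s)\le4/3$ for all $s$. Indeed, this function is nonpositive for $s\le-1$, tends to 1 at $+\infty$, and equals $(1+s)^2/(1+s+s^2)\le4/3$ at any critical point. Consequently $2-sR(s)\ge\frac s2+R(s)$ for $s\le1$. Also, for $t\ge0$,
$$R''+2tR-1=(1+t)\big((1+t)R-1\big)\ge0 .$$
So $\partial_tK\ge0$ also when $s\le1$ and $t\ge0$.

If $s\le0$ and $t\ge-s$, we conclude that $K(s,t)\ge K(s,-s)$. The case $t\le0$ is symmetric. If $s,t\ge0$, we first lower each argument to at most 1 and then lower both to 0, obtaining $K(s,t)\ge K(0,0)$. Step 2 completes the proof. ∎

### A.3 Proofs of Theorems 1 and 3

For Thm. 1, condition on $X_{-i}$ and $b_i$, and write $V(X)-b_i=f(Z_i)$ with $f$ convex. Then
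$$\sigma_i(g_{m_i},g_{\sigma_i})=f'(Z_i)\,(1,Z_i),\qquad\sigma_i(h_{m_i},h_{\sigma_i})=f(Z_i)\,(Z_i,Z_i^2-1).$$
The two vectors have the same conditional mean by Stein's lemma. Apply (4) and take expectations.

For Thm. 3, condition on $X_{-i}$. Then $X_i$ is Gaussian with variance $\varsigma^2=1/(\Sigma^{-1})_{ii}$, and $S_i=\xi/\varsigma$, where $\xi$ is the standardization of $X_i$. Write $V(X)=f(\xi)$. The two estimators are
$$\frac{f'(\xi)-c_i\xi}{\varsigma}\qquad\text{and}\qquad\frac{(f(\xi)-\mathbb Ef-c_i)\,\xi}{\varsigma}.$$
Their conditional means agree. By Lemma 1 in dimension one, the difference of their conditional second moments does not depend on $c_i$. At $c_i=0$ it has the required sign by (5). ∎

### A.4 A weighted reverse Poincaré inequality

Write $u=\|z\|^2$. In this subsection and the next two, primes denote derivatives in $u$. Let $\ell,M,\omega,\theta$ be nonnegative Lipschitz functions of $u$. Assume that $\ell$ and $M$ are bounded away from zero and that $\epsilon:=\ell'/\ell\in[0,1]$.

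At each $u$, let $\Lambda$ be one of
$$\Lambda_1=\frac{(1+\epsilon)^2}{4\ell},\qquad\Lambda_2=\frac{1+\epsilon}{2\ell}-\frac{1-\epsilon}{2u},$$
where $\Lambda_2$ may be chosen only if $u\ge\ell$. Define
$$\Gamma=\Lambda M^2,\qquad a=\omega\Big(M+1-\frac{2uM'}M\Big),\qquad a_0=(u-d)\omega-2u\omega'.$$

**Lemma 3.** *Suppose $a\ge a_0$ and $a\ge\Gamma+\theta M$ almost everywhere. Then every convex $f:\mathbb R^d\to\mathbb R$ satisfies*
$$\mathbb E\|\nabla f\|^2\le\mathbb E\big[W_+f_+^2+W_-f_-^2\big],$$
*where $W_+=u-d+a$ and $W_-=\ell+\Gamma-\theta(d-u-2M)-2u\theta'$.*

*Proof.* Take $f$ smooth with bounded first and second derivatives. Put $q=\|\nabla f\|$ and $r=\langle z,\nabla f\rangle$.

**Step 1: a field along the gradient.** For $p\ge0$, the function
$$\psi(u,s,p)=\ell^{-1/2}\big[(p+\sqrt\ell\,s)_+^2-\ell s_+^2\big]$$
is nonnegative and nondecreasing in $p$. Apply (2) to $F=\psi(u,f,q_\delta)\nabla f/q_\delta$, where $q_\delta=\sqrt{q^2+\delta^2}$. The terms containing the Hessian are
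$$\frac\psi{q_\delta}\Big(\Delta f-\frac{\nabla f^\top\nabla^2f\,\nabla f}{q_\delta^2}\Big)+\partial_p\psi\,\frac{\nabla f^\top\nabla^2f\,\nabla f}{q_\delta^2}.$$
Both are nonnegative by convexity. Dropping them and letting $\delta\to0$ gives $\mathbb EJ\le0$, where
$$J=q\,\partial_s\psi+(2\partial_u\psi-\psi)\,r/q .$$
Here $\psi$ is evaluated at $(u,f,q)$, and $J=0$ where $q=0$.

Where $q>0$, put $y=r/(q\sqrt\ell)$ and $v=(1-\sqrt\ell f_-/q)_+\in[0,1]$. Differentiating $\psi$ gives
$$J=q^2\big[2v-yv^2-\epsilon yv(2-v)\big]-2f_+r .$$
Since $q^2(1-v)^2\le\ell f_-^2$, we obtain
$$q^2-J\le2f_+r+\ell f_-^2+q^2D,\qquad D=(y-1)v^2+\epsilon yv(2-v).$$

We claim that $D\le\ell\Lambda y_+^2$.

- If $y\le0$, then $D\le0$.
- If $0<y\le1$, then $(y-1)v^2\le\epsilon(y-1)v^2$. Hence $D\le\epsilon(2yv-v^2)\le\epsilon y^2$, and $\epsilon\le\ell\Lambda$ for either choice of $\Lambda$.
- If $y>1$, then $D\le(1+\epsilon)y-1\le\ell\Lambda_1y^2$. Using $2y\le y^2+1$ and $y^2\le u/\ell$, we also have $(1+\epsilon)y-1\le\frac{1+\epsilon}2y^2-\frac{1-\epsilon}2\le\ell\Lambda_2y^2$.

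Thus $q^2D\le\Lambda r_+^2$. Applying (2) to $F=f_+^2z$ gives $\mathbb E[2f_+r]=\mathbb E[(u-d)f_+^2]$. Altogether,
$$\mathbb Eq^2\le\mathbb E\big[(u-d)f_+^2+\ell f_-^2+\Lambda r_+^2\big].\tag{8}$$

**Step 2: a radial field.** Put $N=r/M$, $U=(f+N)_+$ and $E=2UN-U^2$. Convexity gives $\langle z,\nabla r\rangle=r+z^\top\nabla^2f\,z\ge r$. For $F=\omega U^2z$, it follows that
$$\operatorname{div}F-\langle z,F\rangle\ge2aUN-a_0U^2\ge aE .$$
Hence $\mathbb E[aE]\le0$.

If $U>0$, then $E=N^2-f^2$. If $U=0$, then $E=0$ and $N_+\le f_-$. So $N_+^2\le E+f^2$ everywhere, and $E\ge0$ on $\{f<0\}$. On $\{f\ge0\}$ we get
$$\Gamma N_+^2\le aN_+^2\le aE+af^2.$$
On $\{f<0\}$ we get
$$\Gamma N_+^2+2\theta Mf_-N_+\le(\Gamma+\theta M)N_+^2+\theta Mf^2\le aE+(\Gamma+2\theta M)f^2 .$$
Since $\Gamma N_+^2=\Lambda r_+^2$, integration gives
$$\mathbb E\big[\Lambda r_+^2+2\theta f_-r_+\big]\le\mathbb E\big[af_+^2+(\Gamma+2\theta M)f_-^2\big].\tag{9}$$

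**Step 3: moving weight away from the origin.** Applying (2) to $F=\theta f_-^2z$ gives
$$\mathbb E\big[(\theta(d-u)+2u\theta')f_-^2\big]=\mathbb E[2\theta f_-r]\le\mathbb E[2\theta f_-r_+].\tag{10}$$
Adding (8), (9) and (10) proves the lemma. ∎

### A.5 Proof of Theorem 2

**Dimension eight.** We apply Lemma 3 with $d=8$ and the following choices. The first four functions are continuous at $u=6$.

| | $\ell$ | $M$ | $\omega$ | $\theta$ | $\Lambda$ |
|---|---|---|---|---|---|
| $u\le6$ | $(2u+3)/5$ | $(3u+2)/5$ | $3/2$ | $(6-u)/30$ | $\Lambda_1$ |
| $u>6$ | $u-3$ | $u-2$ | $6/M$ | $0$ | $\Lambda_2$ |

We verify the hypotheses and show that $W_\pm\le u$.

*Range $u<6$.* Here $\epsilon=2/(2u+3)\le1$, and
$$\Gamma=\frac{(3u+2)^2(2u+5)^2}{20(2u+3)^3}\le\frac{5u+6}{20}\le\frac34M .$$
The first inequality holds because
$$(5u+6)(2u+3)^3-(3u+2)^2(2u+5)^2=4u^4+5u^2+79u+62 .$$
We have $a=\frac32\big(M-1+\frac4{5M}\big)$ with $M\in[\frac25,4]$, so $a\le4.8$ and $W_+\le u$. Also,
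$$a-M=\frac M2+\frac6{5M}-\frac32\ge2\sqrt{3/5}-\frac32>0 .$$
Since $\theta\le1/5$ and $a_0=\frac32(u-8)<0$, both hypotheses hold. Finally,
$$u-W_-\ge\frac{7u-18}{20}+\frac{(6-u)(36-11u)}{150}-\frac u{15}=\frac{22u^2-119u+162}{300}>0,$$
because the discriminant of the numerator is $-95$.

*Range $u>6$.* Here $\ell\ge3$, $M=\ell+1\ge4$ and $\epsilon=1/\ell$. We have
$$\Gamma=\frac{(5\ell+3)(\ell+1)^2}{2\ell^2(\ell+3)}\le3,$$
since this is equivalent to $\ell^3+5\ell^2\ge11\ell+3$. Moreover,
$$a=6\Big(1-\frac1M-\frac4{M^2}\Big)\in[3,6],\qquad a-a_0=\frac{6(3M-8)}{M^2}>0 .$$
Both hypotheses hold, $W_+\le u-2$, and $W_-=u-3+\Gamma\le u$.

This proves (1) for every convex function on $\mathbb R^8$.

**The mean in general dimension.** Put $f(z)=V(m+Cz)-b$. Replacing $C$ by $CO$, with $O$ orthogonal, changes none of the variances. We may therefore assume that $C^{-1}PC^{-\top}=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. The $\gamma_i$ are the eigenvalues of $P\Sigma^{-1}$, and the claim becomes
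$$\sum_i\gamma_i\,\mathbb E(\partial_if)^2\le\sum_i\gamma_i\,\mathbb E[f^2Z_i^2].\tag{11}$$
If $\gamma$ is the indicator vector of eight coordinates, (11) follows from (1) by conditioning on the others. If $d_P\ge8$, the vector $8\gamma/\sum_i\gamma_i$ lies in $\{w\in[0,1]^d:\sum_iw_i=8\}$. The vertices of this polytope are exactly those indicator vectors. Since (11) is linear in $\gamma$, it follows.

**The scale matrix.** Column $k$ contributes the following terms to the second moments of $P^{1/2}g_C$ and $P^{1/2}h_C$, respectively:
$$\gamma_k\mathbb E[(\partial_kf)^2Z_k^2]+\mathbb E\Big[Z_k^2\sum_{i\ne k}\gamma_i(\partial_if)^2\Big],$$
$$\gamma_k\mathbb E[f^2(Z_k^2-1)^2]+\mathbb E\Big[Z_k^2\sum_{i\ne k}\gamma_if^2Z_i^2\Big].$$
The first terms are ordered by (4) with $\lambda=0$, conditionally on $Z_{-k}$. If $d_P\ge9$, then $\sum_{i\ne k}\gamma_i\ge8\max_i\gamma_i$. The second terms are therefore ordered by (11), conditionally on $Z_k$. Summing over $k$ completes the proof. ∎

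### A.6 Proof of Theorem 4

**A weight of order $\sqrt d$.** In Lemma 3 take
$$\ell=M=3\sqrt d+(u-d)_+,\qquad\omega=1,\qquad\theta=0,\qquad\Lambda=\Lambda_1.$$
Then $\epsilon\le1/3$, $\Gamma\le4M/9$ and $a_0=u-d$. For $u<d$ we have $a=M+1$, and the hypotheses are immediate. For $u>d$ we have $u\le M+d$, so
$$a\ge M-1-\tfrac23\sqrt d\ge M-\tfrac53\sqrt d\ge\max(4M/9,\,a_0).$$
Since $W_+\le u-d+M+1$ and $W_-\le13M/9$, every convex $f$ satisfies
$$\mathbb E\|\nabla f\|^2\le\mathbb E\big[f^2\big(5\sqrt d+2(u-d)_+\big)\big].\tag{12}$$

**The lower bound on the gain.** Let $L=\log(2\kappa)$. If $L>d/100$, the claim follows from Thm. 2. Assume $L\le d/100$, which forces $d>69$.

Put $f(z)=V(m+Cz)-\mathbb E_\mu V$, $s^2=\mathbb Ef^2$ and $p=f^2/s^2$. Jensen's inequality gives $\mathbb E[p\log p]\le\log\kappa$. For $0<\eta<1/2$, the chi-squared moment generating function gives
$$\mathbb Ee^{\eta|u-d|}\le2\exp\Big(\frac{d\eta^2}{1-2\eta}\Big).$$
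We use the entropy inequality $\mathbb E[pY]\le\mathbb E[p\log p]+\log\mathbb Ee^Y$ with $Y=\eta|u-d|$ and $1/\eta=2+\sqrt{d/L}$. It yields
$$\mathbb E[p\,|u-d|]\le2\sqrt{dL}+2L\le2.2\sqrt{dL}\le0.22d .$$
By (12) and $L\ge\log2$, we obtain $\operatorname{Var}_\Sigma(g_m)\le10.5\sqrt{dL}\,s^2$.

On the other side, $\mathbb E[f^2u]\ge0.78ds^2$, and Bessel's inequality gives $\|\mathbb E[fZ]\|^2\le s^2$. By Lemma 1, changing the baseline from $\mathbb E_\mu V$ saves at most
$$\frac{(\operatorname{Tr}\Sigma H)^2}d=\frac{(\mathbb E[(u-d)f])^2}d\le2s^2 .$$
Hence $\operatorname{Var}_\Sigma(h_m)\ge(0.78d-3)s^2\ge0.73ds^2$. The claim follows because $0.73/10.5>1/15$.

**Optimality.** All implicit constants below are universal. Let $n=\lceil e^{\sqrt d}\rceil$, and let $G_1,\dots,G_n$ be independent standard Gaussian vectors, independent of $Z$. Put $V(z)=\max_i|\langle G_i,z\rangle|$. By rotational invariance, $V(Z)=\|Z\|Y$, where $Y$ is independent of $Z$ and is distributed as the maximum of $n$ independent absolute standard normals.

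Define $t$ by $n\mathbb P(|\xi|>t)=1$, so that $t\asymp d^{1/4}$. Since the Mills ratio is decreasing,
$$\mathbb P(Y>t+y)\le e^{-ty}\quad(y\ge0),\qquad\mathbb P(Y<t-y)\le\exp(-e^{ty/2})\quad(0\le y\le t).$$
Thus $\|Y-t\|_{L^4}\lesssim1/t$. Also $\big\|\|Z\|-\sqrt d\big\|_{L^4}\lesssim1$. With $b=t\sqrt d$, it follows that
$$\|V(Z)-b\|_{L^4}\lesssim\sqrt d/t+t\lesssim d^{1/4}.$$

By Markov's inequality, this bound holds conditionally on the $G_i$ with probability at least $1/2$. Moreover, $\mathbb P(\min_i\|G_i\|^2<d/2)\le ne^{-d/16}\to0$. For large $d$ we can therefore fix vectors that span $\mathbb R^d$, have squared norms at least $d/2$, and satisfy the $L^4$ bound.

The resulting $V$ is a norm. It is even, so $\mathbb E\nabla V=0$ and $\operatorname{Var}_I(g_m)\ge d/2$. By Cauchy–Schwarz,
$$\operatorname{Var}_I(h_m)\le\|V-b\|_{L^4}^2\,\|u\|_{L^2}\lesssim d^{3/2}.$$

It remains to bound the kurtosis. The function $f=V-\mathbb EV$ satisfies $\|f\|_{L^4}\lesssim d^{1/4}$. Hölder's inequality in (12) gives $d\lesssim\sqrt d\,\|f\|_{L^2}\|f\|_{L^4}$. Hence $\|f\|_{L^2}\gtrsim d^{1/4}$, and $\kappa\lesssim1$. ∎
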